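# $\{0,\frac12\}$-Chvátal-Gomory Cuts versus $n^{1-\varepsilon}$ Rounds of Split Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P:=\{x\in\mathbb R^n: Ax\le b\}$, with $A$ and $b$ integer, and let $P_{1/2}$ be obtained from $P$ by adding all $\{0,\frac12\}$-Chvátal-Gomory cuts. Caprara and Fischetti proved that separation over $P_{1/2}$ is NP-hard. We show that, for every fixed $\varepsilon>0$, it is NP-hard even to distinguish systems for which $P_{1/2}$ is empty from systems for which a given point survives $n^{1-\varepsilon}$ rounds of split cuts. This holds for polytopes in the unit cube that contain no integer point and are described by $O(n)$ inequalities with polynomially bounded coefficients. Since $n$ rounds empty every such polytope, the exponent is best possible. It follows that separation is strongly NP-hard over every relaxation lying between $P_{1/2}$ and the $\lceil n^{1-\varepsilon}\rceil$-th split closure. Moreover, the Chvátal rank and the split rank of these polytopes are NP-hard to approximate within a factor $n^{1-\varepsilon}$.

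## 1 Introduction

Let $A$ be an integer matrix with $n$ columns and $b$ an integer vector. Put $P:=\{x\in\mathbb R^n:Ax\le b\}$ and $P_I:=\operatorname{conv}(P\cap\mathbb Z^n)$. Each $\lambda\ge0$ with $\lambda^TA$ integer yields the *Chvátal-Gomory (CG) cut* $\lambda^TAx\le\lfloor\lambda^Tb\rfloor$. It is a *$\{0,\frac12\}$-cut* if all entries of $\lambda$ are $0$ or $\frac12$. Adding to $P$ all CG cuts, all $\{0,\frac12\}$-cuts, or all split cuts gives the closures $P_1$, $P_{1/2}$ and $S(P)$, respectively. Writing $S^t(P)$ for the result of $t\ge1$ rounds of split cuts, one has
$$P_I\subseteq S^t(P)\subseteq S(P)\subseteq P_1\subseteq P_{1/2}\subseteq P .$$

Caprara and Fischetti (1996) showed that separating $\{0,\frac12\}$-cuts is equivalent to finding a minimum-weight member of a binary clutter, and is therefore NP-hard. Eisenbrand (1999) extended the hardness to $P_1$, and Caprara and Letchford (2003) to $S(P)$. For $P_{1/2}$ it persists in the unit cube (Letchford, Pokutta and Schulz, 2011), also when the bounds $0\le x\le1$ belong to the system (Brugger and Schulz, 2022). For polytopes in the cube, deciding emptiness is NP-hard for $P_1$ (Cornuéjols, Lee and Li, 2020) and for $S(P)$ (Lee, 2019), by reductions that use exponentially large coefficients. Eisenbrand, Fiorini, Rohwedder and Wei (2026) prove that optimizing over $P_1$ is NP-hard for packing polytopes.

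Hardness of separation for a family of cuts says little about larger families, which are often easier to separate. This suggests the following question: *if a point $x^*\in P$ is known to violate a $\{0,\frac12\}$-cut, can one efficiently find some violated inequality of moderate split rank?* We show that one cannot, unless $\mathsf P=\mathsf{NP}$. Recall that a point of $P$ violates a $\{0,\frac12\}$-cut by at most $\frac12$.

**Theorem 1** *Fix rational numbers $\sigma,\tau\ge0$ with $\sigma+\tau<1$. Given a system $Ax\le b$ in $n$ variables and a point $x^*\in P$, it is NP-hard, under deterministic many-one reductions, to distinguish between the following cases:*

*(a) $P_{1/2}=\emptyset$, and $x^*$ violates some $\{0,\frac12\}$-cut by more than $\frac12(1-n^{-\sigma})$;*

*(b) $x^*\in S^t(P)$ for $t=\lceil n^\tau\rceil$.*

*This holds even if the system includes $0\le x\le1$ and has at most $3n+1$ rows, $P_I=\emptyset$, and the entries of $A$ and $b$ and a common denominator of $x^*$ are bounded by $n^c$, where $c$ depends only on $\sigma$ and $\tau$.*

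The exponent $\tau$ can be arbitrarily close to $1$, whereas $S^n(P)=P_I$ for every polytope in the cube (Balas, 1979).

The clutter problem is the nearest codeword problem in another form. OpenAI (2026) proved that it is NP-hard to approximate within a polynomial factor, and Song (2026) raised the factor to $m^{1-\varepsilon}$ for length $m$; see also Gao (2026). Inserted into the reduction of Caprara and Fischetti, Song's theorem gives a gap in the violation for one round of $\{0,\frac12\}$-cuts with general integer variables. The contribution of Theorem 1 is that the negative instances resist $n^\tau$ rounds of arbitrary split cuts, inside the unit cube, while the positive instances have an empty $\{0,\frac12\}$-closure.

Two other results are related. Göös, Koroth, Mertz and Pitassi (2020) proved that the minimum *length* of a cutting-plane refutation is NP-hard to approximate. Del Pia (2026) proved that 0/1 programming over polytopes of Chvátal rank one is as hard as lattice problems. Neither statement gives an NP-hard gap between rank one and polynomial rank.

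Section 2 collects the definitions. Section 3 builds a family of hard binary clutters. Section 4 associates a simplex with each clutter and bounds its split rank from below. Section 5 moves the simplex into a unit cube of almost the same dimension, and completes the proof of Theorem 1. Consequences are given in Section 6, and concluding comments in Section 7.

## 2 Notation and basic definitions

We write $\mathbf 1$ for the all-ones vector, $e_i$ for a unit vector, and $|\mu|$ for the number of ones in a binary vector $\mu$.

The *split closure* of a convex set $K\subseteq\mathbb R^n$ is
$$S(K):=\bigcap_{\pi\in\mathbb Z^n}\operatorname{conv}\{x\in K:\pi^Tx\in\mathbb Z\},$$
and $S^0(K):=K$, $S^{t+1}(K):=S(S^t(K))$. This agrees with the definition of Cook, Kannan and Schrijver (1990), because a segment joining the two sides of a split meets both of its bounding hyperplanes. The sets $S^t(K)$ are convex and decrease with $t$. The *split rank* of $P$ is the least $t$ with $S^t(P)=P_I$. The *Chvátal rank* is defined in the same way from the iterates of $P\mapsto P_1$, and is at least the split rank.

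A linear code $C\subseteq GF(2)^m$ and a vector $\beta\in GF(2)^m$ define the *binary clutter* $(C,\beta)$. Its *members* are the vectors $\mu\in C$ with $\beta^T\mu=1$. A member has inner product $1$ with every vector of $\beta+C^\perp$. Codes are given by parity-check matrices.

We reduce from the following NP-complete problem (Fraenkel and Yesha, 1979).

**QUAD:** Given coefficients $a^r_{ik}\in GF(2)$, decide whether there are $\alpha_0,\dots,\alpha_N\in GF(2)$ with $\alpha_0=1$ and $\sum_{0\le i\le k\le N}a^r_{ik}\alpha_i\alpha_k=0$ for all $r$.

By adding unused variables, we may assume that $N$ exceeds any given constant.

## 3 A gap for binary clutters

We need clutters that have either no small member or many *disjoint* small members. The gap in size is that of Song (2026), and no novelty is claimed for it. The disjointness does not follow from the statement of his theorem, so we give a complete proof. It uses the method of power sums and Hankel matrices of OpenAI (2026), together with the encoding of Parvaresh and Vardy (2005).

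### 3.1 The construction

Fix an integer $s\ge2$ and an instance of QUAD. Let $\nu:=N+1$, and let $I$ be the set of unordered pairs $ik$ with $0\le i,k\le N$, where $i=k$ is allowed. Let $h$ be the least power of two with $h\ge2\nu^2(8s\nu)^{s+1}$, let $q$ be the least power of two with $q\ge4s\nu h$, and put $T:=h^s$.

Let $\mathbb F:=GF(q)$. Compute an irreducible polynomial $E\in\mathbb F[X]$ of degree $\nu$; this takes deterministic polynomial time (Shoup, 1990). In the field $\mathbb F_E:=\mathbb F[X]/(E)$, the elements $\theta_i:=X^i$, $0\le i\le N$, are linearly independent over $GF(2)$.

The coordinates of our code are the triples $(\iota,p,w)\in I\times\mathbb F\times\mathbb F^s$. Thus a binary vector $\mu$ specifies a set $Z_{\iota,p}\subseteq\mathbb F^s$ for each $\iota$ and $p$. For $e=(e_0,\dots,e_{s-1})\in\{0,\dots,2h-2\}^s$, put
$$w^e:=\prod_l w_l^{e_l},\qquad \langle e\rangle:=\sum_l e_lh^l .$$
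The values of $\langle e\rangle$ are exactly $0,\dots,2T-2$. Let $M_{\iota,e}\in\mathbb F[X]$ be the polynomial of degree less than $q$ with
$$M_{\iota,e}(p)=\sum_{w\in Z_{\iota,p}}w^e\qquad\text{for all }p\in\mathbb F .$$
The code $C_1$ consists of the vectors $\mu$ satisfying the following conditions.

- (C1) $\deg M_{\iota,e}\le\nu\sum_le_l$ for all $\iota,e$. Note that this bound is less than $q/2$.
- (C2) The residue of $M_{\iota,e}$ modulo $E$ depends only on $\iota$ and $j=\langle e\rangle$. We denote it by $\gamma_{\iota,j}\in\mathbb F_E$.
- (C3) $\gamma_{\iota,2j}=\gamma_{\iota,j}^2$ for all $\iota$ and $0\le j<T$.
- (C4) $\gamma_{0k,j+1}=\sum_{i=0}^N\theta_i\gamma_{ik,j}$ for $0\le k\le N$ and $0\le j<T$.
- (C5) $\sum_{\iota\in I}a^r_\iota\gamma_{\iota,j}=0$ for all $r$ and $0\le j<T$.

Since squaring is additive, these conditions are linear over $GF(2)$. For fixed $s$ they can be written down in polynomial time. Define $\beta_1$ by $\beta_1^T\mu:=|Z_{00,0}|\bmod2$. By (C1), $M_{00,0}$ is constant, so $\beta_1^T\mu=\gamma_{00,0}$ for $\mu\in C_1$.

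### 3.2 Small members

**Lemma 1** *If the instance of QUAD is solvable, then $(C_1,\beta_1)$ has $T$ members with pairwise disjoint supports, each with at most $h^2$ ones.*

**Proof.** Let $\alpha$ be a solution and $z:=\sum_i\alpha_i\theta_i$. For $0\le l<s$, let $f_l\in\mathbb F[X]$ have degree less than $\nu$ and represent $z^{h^l}$. Given $\omega\in\mathbb F^s$, put $g_l:=f_l+\omega_lE$, and let
$$Z_{ik,p}:=\{(g_0(p),\dots,g_{s-1}(p))\}\ \text{ if }\alpha_i\alpha_k=1,\qquad Z_{ik,p}:=\emptyset\ \text{ otherwise.}$$
Then $M_{ik,e}=\alpha_i\alpha_k\prod_lg_l^{e_l}$ and $\gamma_{ik,j}=\alpha_i\alpha_kz^j$. Hence (C1)–(C5) hold and $\gamma_{00,0}=1$. This member has at most $\nu^2q\le h^2$ ones. As $E$ has no root in $\mathbb F$, the $q^s\ge T$ choices of $\omega$ give disjoint supports. $\square$

**Lemma 2** *If $(C_1,\beta_1)$ has a member $\mu$ with $|\mu|<T$, then the instance of QUAD is solvable.*

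**Proof.** For each $\iota$, consider the $T\times T$ matrix $(M_{\iota,e+e'})$, with $e,e'\in\{0,\dots,h-1\}^s$. Let $\rho_\iota$ be its rank over $\mathbb F(X)$. At $X=p$ the matrix is a sum of $|Z_{\iota,p}|$ matrices of rank one.

Take a nonzero minor of order $\rho_\iota$; its degree is at most $\rho_\iota q/2$. Row operations over $\mathbb F$ make at least $\rho_\iota-|Z_{\iota,p}|$ of its rows vanish at $p$, so the minor has a zero of at least this multiplicity at $p$. Summing over $p$ gives $q\rho_\iota-\sum_p|Z_{\iota,p}|\le\rho_\iota q/2$. Therefore
$$\sum_\iota\rho_\iota\le 2|\mu|/q<T/2 .$$

Modulo $E$, the matrix becomes the Hankel matrix $(\gamma_{\iota,j+j'})_{0\le j,j'<T}$, whose rank is at most $\rho_\iota$. Let $\Omega$ be the algebraic closure of $\mathbb F_E$. Define a linear functional $\Lambda_\iota$ on the polynomials in $\Omega[Y]$ of degree at most $2T-2$ by $\Lambda_\iota(Y^j):=\gamma_{\iota,j}$. A dependence among the first $\rho_\iota+1$ columns of the Hankel matrix gives a nonzero polynomial $g_\iota$, of degree at most $\rho_\iota$, such that $\Lambda_\iota(g_\iota f)=0$ whenever $\deg f<T$.

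Let $g:=\prod_\iota g_\iota$, so that $\deg g<T/2$. Every $\Lambda_\iota$ vanishes on the multiples of $g$ of degree less than $T$. Its restriction to degrees less than $T$ thus induces a functional on $\mathcal A:=\Omega[Y]/(g)$. Each element of $\mathcal A$ has a representative $f$ of degree less than $\deg g$, and then $f^2$ and $Yf$ have degree less than $T$. So (C3)–(C5) give, for all $f\in\mathcal A$,
$$\Lambda_\iota(f^2)=\Lambda_\iota(f)^2,\qquad \Lambda_{0k}(Yf)=\sum_i\theta_i\Lambda_{ik}(f),\qquad\sum_\iota a^r_\iota\Lambda_\iota(f)=0. \tag{1}$$
Moreover, $\Lambda_{00}(1)=1$.

By the first identity, $\Lambda_\iota$ vanishes on nilpotent elements and takes the value $0$ or $1$ on idempotents. By the Chinese remainder theorem, $1=\sum_z\chi_z$ in $\mathcal A$, where $z$ runs over the distinct roots of $g$, each $\chi_z$ is idempotent, and $(Y-z)\chi_z$ is nilpotent. Choose $z$ with $\Lambda_{00}(\chi_z)=1$, and put $c_\iota:=\Lambda_\iota(\chi_z)\in GF(2)$. The second identity in (1) becomes
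$$z\,c_{0k}=\sum_i\theta_ic_{ik}\qquad(0\le k\le N).$$
For $k=0$ this says $z=\sum_i\theta_ic_{0i}$. Substituting, and using the independence of the $\theta_i$, we get $c_{ik}=c_{0i}c_{0k}$. By the third identity in (1), $\alpha_i:=c_{0i}$ is a solution. $\square$

**Theorem 2** *For every fixed $\varepsilon>0$, a polynomial-time algorithm maps each instance of QUAD to a binary clutter $(C,\beta)$ of length $m\ge N$ and an integer $T\ge 2$, with $m^{1-\varepsilon}\le T\le m$, such that:*

*(i) every vector of $\beta+C^\perp$ has at least $T$ ones;*

*(ii) if the instance is solvable, there are $T$ members with pairwise disjoint supports, each with at most $m^\varepsilon$ ones;*

*(iii) otherwise, every member has at least $T$ ones.*

**Proof.** Build $(C_1,\beta_1)$ with $s\ge2/\varepsilon$. To secure (i), we append a clutter obtained from the secret-sharing scheme of Shamir (1979). Consider the polynomials $f$ over $GF(2T)$ with $\deg f<T$ and $f(0)=1$. List the values of $f$ at the $2T-1$ nonzero points, and expand each value in a fixed basis over $GF(2)$. The resulting binary vectors form an affine space, which we write as $\beta_2+C_2^\perp$.

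Each such $f$ is nonzero at $T$ or more of the points, so each vector of $\beta_2+C_2^\perp$ has at least $T$ ones. On the other hand, for any set of fewer than $T$ nonzero points $a$, the polynomial $\prod_a(1-X/a)$ is admissible and vanishes on that set. Hence every member of $(C_2,\beta_2)$ has at least $T$ ones.

Put $C:=C_1\times C_2$ and $\beta:=(\beta_1,\beta_2)$. Then (i) holds. In a member of $(C,\beta)$, one of the two parts is a member of its own clutter, so (iii) follows from Lemma 2.

The length of $C_2$ is at most $2T\log_2(2T)\le q^{s+1}$. Therefore
$$h^s\le m\le2\nu^2q^{s+1}\le h^{s+2}.$$
It follows that $T\ge m^{1-2/s}$ and $h^2\le m^{2/s}$. Lemma 1 now gives (ii). $\square$

## 4 Binary clutters and split rank

Let $(C,\beta)$ be a binary clutter of length $m$, and regard $\beta$ as a 0/1 vector. After a permutation of the coordinates, $C^\perp$ is generated by the columns of a 0/1 matrix $\left[\begin{smallmatrix}I\\B\end{smallmatrix}\right]$. Put
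$$\Gamma:=\begin{bmatrix}I&0\\B&2I\end{bmatrix},\qquad\text{so that}\qquad\Gamma^{-1}=\begin{bmatrix}I&0\\-B/2&I/2\end{bmatrix}.$$
The columns of $\Gamma$ generate $C^\perp$ modulo $2$. For an integer $T$ with $2\le T\le m$, define
$$u(y):=\beta+\Gamma y,\qquad K:=\{y\in\mathbb R^m:u(y)\ge0,\ \mathbf 1^Tu(y)\le T-1\}.$$
On the simplex $K$ we have $\|u(y)-\beta\|_1\le2m$, so $K\subseteq[-2m,2m]^m$. If $y$ is integer, then $u(y)\bmod2\in\beta+C^\perp$. Thus $K$ has no integer point when Theorem 2(i) holds.

The next proof exhibits a nested family of sets, each surviving one more round than the next larger one. This pattern goes back to Chvátal, Cook and Hartmann (1989); see Dash and Dubey (2021) for its use with split cuts.

**Theorem 3** *Let $t$ be an integer with $1\le t\le T^2/(16m)$, let $\delta:=4t/T$, and define $y^*$ by $u(y^*)=\delta\mathbf 1$. Then $y^*\in K$. If every member of $(C,\beta)$ has at least $T$ ones, then $y^*\in S^t(K)$.*

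**Proof.** Let
$$U_k:=\{y:u(y)\ge0,\ \|u(y)-\delta\mathbf 1\|_1\le4k\}.$$
Since $\delta m+4t\le8tm/T\le T/2\le T-1$, we have $y^*\in U_0\subseteq U_t\subseteq K$. For the second assertion it suffices to prove that $U_k\subseteq S(U_{k+1})$ for $0\le k<t$.

Take $y\in U_k$ and $\eta\in\mathbb Z^m$, and write $u:=u(y)$. The vector $\mu:=2\Gamma^{-T}\eta$ is integer. It satisfies $\Gamma^T\mu=2\eta$, so $\mu\bmod2\in C$. For every $y'$ we have $\eta^Ty'=\frac12\mu^T(u(y')-\beta)$. It is therefore enough to write $u$ as a convex combination of vectors $u'$ with
$$u'\ge0,\qquad\|u'-u\|_1\le4,\qquad\mu^Tu'\in\mu^T\beta+2\mathbb Z. \tag{2}$$
Let $\psi:=\sum_i|\mu_i|u_i$.

Suppose that $\psi\ge2$, and put $d_i:=2\operatorname{sign}(\mu_i)u_i/\psi$. Then $|d_i|\le u_i$, $\|d\|_1\le2$ and $\mu^Td=2$. Each of the segments $[u-d,u]$ and $[u,u+d]$ contains a vector satisfying (2), and $u$ lies between these two vectors.

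Suppose now that $\psi<2$. If $\mu^T\beta$ were odd, then $\mu\bmod 2$ would be a member, and we would have $\psi\ge\delta T-4k\ge4$. So $\mu^T\beta$ is even. Let $u^0$ be obtained from $u$ by setting to zero the entries in the support of $\mu$. Then
$$u=\Big(1-\frac\psi2\Big)u^0+\sum_{i:\,\mu_i\ne0}\frac{|\mu_i|u_i}2\Big(u^0+\frac2{|\mu_i|}e_i\Big).$$
This is a convex combination of nonnegative vectors, at distance at most $\psi+2$ from $u$, on which $\mu^Tu'\in\{0,\pm2\}$. They all satisfy (2). $\square$

## 5 Passing to the unit cube

Replacing integer variables by binary ones can strengthen split cuts (Dash, Günlük and Hildebrand, 2018). We need an encoding under which our lower bound persists and the dimension grows only slightly. We first spread the $m$ variables over slightly more integer variables, so that fixing fewer than $m$ of the new variables imposes no restriction on the old ones. Each new variable is then written in a redundant binary form.

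### 5.1 Two lemmas

**Lemma 3** *For every fixed $\varepsilon>0$, given $m\ge2$, one can compute in time polynomial in $m$ an integer $m\times\ell$ matrix $G$, with $m\le\ell=O(m^{1+\varepsilon})$, and an integer $M=m^{O(1)}$ with the following property. For every set $F$ of fewer than $m$ column indices there is an integer matrix $R_F$ with $GR_F=I$ whose rows indexed by $F$ are zero. All entries of $G$ and $R_F$ are at most $M$ in absolute value, and $R_\emptyset$ can also be computed in polynomial time.*

**Proof.** Fix an integer $a\ge2$ with $a^\varepsilon\ge9$. Let $V$ be the $a\times2a$ Vandermonde matrix with nodes $1,\dots,2a$. Any $a$ of its columns are independent modulo every prime $p\ge2a$.

For a prime $p<2a$, take a random $a\times7a$ matrix over $GF(p)$. The probability that some nonzero vector is orthogonal to $6a$ of its columns is at most
$$p^a\tbinom{7a}{a}p^{-6a}\le20^a2^{-5a}<1.$$
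By the Chinese remainder theorem, there is an integer $a\times7a$ matrix $V'$ in which any $6a$ columns have rank $a$ modulo every prime $p<2a$.

Let $G_1:=[V\,|\,V']$. After fewer than $a$ columns are deleted, $G_1$ still has rank $a$ modulo every prime, and so it has an integer right inverse. Choose one for each deleted set. Let the constant $M_1$ bound the entries of $G_1$ and of these inverses.

Define the Kronecker powers $G_k:=G_1\otimes G_{k-1}$, of size $a^k\times(9a)^k$. We claim that $G_k$ has an integer right inverse with entries at most $M_1^k$ that avoids (that is, has zero rows on) any given set of fewer than $a^k$ columns. The columns of $G_k$ form $9a$ groups, one for each column of $G_1$. Fewer than $a$ groups contain $a^{k-1}$ or more of the given columns. Let $R'$ be a right inverse of $G_1$ avoiding these groups. For each other group $j$, induction gives a right inverse $R^{(j)}$ of $G_{k-1}$ avoiding the given columns in that group. The matrix whose $(j,i)$ block is $R'_{ji}R^{(j)}$, or zero if $j$ is an avoided group, proves the claim.

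Finally, take the least $k$ with $a^k\ge m$. Let $G$ consist of the first $m$ rows of $G_k$, and $R_F$ of the first $m$ columns of the corresponding inverse. Then $\ell=(9a)^k\le(am)^{1+\varepsilon}$ and $M:=M_1^k=m^{O(1)}$. For $F=\emptyset$ the inverse is a Kronecker power of a constant matrix. $\square$

For an integer $L\ge1$, let $w$ be the vector of length $12(L+1)$ in which each of $1,2,\dots,2^L$ occurs twelve times. The positions where $w$ equals $2^i$ form *level* $i$. Put $W:=\mathbf 1^Tw$, which is even.

**Lemma 4** *(a) If an integer vector $\pi$ is not an integer multiple of $w$, there is a $\{0,\pm1\}$-vector $d$ with $w^Td=0$ and $\pi^Td\ge1$.*

*(b) Every $\xi\in[\frac14,\frac34]^{12(L+1)}$ is a convex combination of 0/1 vectors $\xi'$ with $|w^T\xi'-w^T\xi|\le1$.*

**Proof.** (a) If $\pi$ is not constant on some level, take a difference of two unit vectors of that level. Otherwise, for some $i$, the value of $\pi$ on level $i+1$ is not twice its value on level $i$. Take two unit vectors of level $i$ minus one of level $i+1$. In both cases, change the sign if necessary.

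(b) Let $a_i$ be the sum of $\xi$ over level $i$. Put $b_i:=\sum_{k\ge i}2^{k-i}a_k$ and $b_{L+1}:=0$, so that $b_0=w^T\xi$ and $a_i=b_i-2b_{i+1}$. Round each $b_i$ at random to $b_i'\in\{\lfloor b_i\rfloor,\lceil b_i\rceil\}$, preserving its mean. Put $a_i':=b_i'-2b_{i+1}'$; then $|a_i'-a_i|\le3$.

Add $(a_i'-a_i)/12$ to every entry of level $i$. This gives a random point of the unit cube with mean $\xi$, integer level sums $a'_i$, and inner product $b_0'$ with $w$. A point of the cube with integer level sums is a convex combination of 0/1 vectors with the same level sums. $\square$

### 5.2 An encoding that preserves lower bounds on the split rank

Given integers $m\ge2$ and $\rho\ge1$, take $G$, $\ell$ and $M$ from Lemma 3. Put $\Delta:=10mM^2\rho$, and let $L\ge1$ be least with $W\ge8m\Delta$. Let
$$n:=12(L+1)\ell=O(m^{1+\varepsilon}\log(m\rho)).$$
Divide $x\in\mathbb R^n$ into $\ell$ *blocks* $x^1,\dots,x^\ell$ of length $12(L+1)$, and define
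$$v_j(x):=w^Tx^j-W/2,\qquad\Phi(x):=G\,v(x).$$
The affine map $\Phi$ has integer coefficients, bounded by a polynomial in $m\rho$.

A block is *uniform* if all its entries are equal, that is, if $x^j=(\frac12+v_j/W)\mathbf 1$. For $y\in\mathbb R^m$, let $\Psi(y)$ be the point whose blocks are all uniform and for which $v=R_\emptyset y$. Then $\Phi(\Psi(y))=y$.

**Theorem 4** *Let $K\subseteq[-\rho,\rho]^m$ be convex, and let $\hat K:=\{x\in[0,1]^n:\Phi(x)\in K\}$. For every integer $t$ with $0\le t<m/8$, if $y\in S^t(K)$ then $\Psi(y)\in S^t(\hat K)$.*

**Proof.** Say that $x$ has *type* $(F,r)$ if its blocks indexed by $F$ are 0/1 vectors, and its other blocks are uniform with $|v_j|\le r$. When $r\le m\Delta$, the entries of the latter blocks lie in $[\frac38,\frac58]$.

We shall use the following *freezing step*. Let $F$ and $J$ be disjoint, with $|J|\le8$ and $|F\cup J|<m$. Suppose that $x$ has type $(F,r)$, except that its blocks in $J$ are arbitrary vectors with entries in $[\frac14,\frac34]$. Then $x$ is a convex combination of points $x'$ of type $(F\cup J,\ r+8mM^2)$ with $\Phi(x')=\Phi(x)$.

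Indeed, replace each block in $J$ by a random 0/1 vector with the same mean, as in Lemma 4(b). This changes $v$ by a random vector $\zeta$ supported on $J$, with mean zero and $\|\zeta\|_\infty\le1$. Then change the blocks outside $F\cup J$, keeping them uniform, so that $v$ changes further by $-R_{F\cup J}G\zeta$. The entries of this correction are at most $8mM^2$ in absolute value. The resulting point has mean $x$ and image $\Phi(x)$, as required.

We prove the following claim for $k=t,t-1,\dots,0$:

*If $x$ has type $(F,(k+1)\Delta)$ with $|F|\le8k$, and $\Phi(x)\in S^{t-k}(K)$, then $x\in S^{t-k}(\hat K)$.*

The case $k=0$ gives the theorem, since $\Psi(y)$ has type $(\emptyset,\Delta)$. The case $k=t$ holds because $(t+1)\Delta\le m\Delta$, so that $x$ lies in the cube.

Let $k<t$. Call a point *good* if it has type $(F',(k+2)\Delta)$ for some $F'$ with $|F'|\le8k+8$, and its image under $\Phi$ lies in $S^{t-k-1}(K)$. By induction, all convex combinations of good points lie in $S^{t-k-1}(\hat K)$. Note that $8k+8<m$.

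Fix $\pi=(\pi^1,\dots,\pi^\ell)\in\mathbb Z^n$. We must express $x$ as a convex combination of points of $S^{t-k-1}(\hat K)$ on which $\pi$ takes integer values. Call a block $j\notin F$ *skew* if $\pi^j$ is not an integer multiple of $w$.

*Case 1: there are at least eight skew blocks.* Let $J$ consist of eight of them. For $j\in J$, let $d^j$ be $\frac18$ times the vector of Lemma 4(a), and let $d$ vanish on the other blocks. Then $\pi^Td\ge1$, so $x$ lies between two points $x+\lambda d$, $|\lambda|\le1$, on which $\pi$ is integer. These points have image $\Phi(x)$, and their blocks in $J$ have entries in $[\frac14,\frac34]$. By the freezing step, both are convex combinations of good points.

*Case 2: there are fewer than eight skew blocks.* Let $J$ consist of all of them, and put $F':=F\cup J$. By the freezing step, it suffices to treat a point $x'$ of type $(F',(k+1)\Delta+8mM^2)$ with $y:=\Phi(x')\in S^{t-k}(K)$.

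Define $\kappa\in\mathbb Z^\ell$ by $\pi^j=\kappa_jw$ for $j\notin F'$, and $\kappa_j:=0$ for $j\in F'$. For $\zeta\in\mathbb R^\ell$ vanishing on $F'$, let $x'[\zeta]$ be obtained from $x'$ by changing the blocks outside $F'$, keeping them uniform, so that $v$ increases by $\zeta$. Then
$$\pi^Tx'[\zeta]\equiv\kappa^T(v(x')+\zeta)\pmod1. \tag{3}$$
If $\|\zeta\|_\infty\le2mM^2\rho$, then $x'[\zeta]$ has type $(F',(k+2)\Delta)$. Put
$$R:=R_{F'},\qquad\eta:=R^T\kappa\in\mathbb Z^m,\qquad\kappa':=\kappa-G^T\eta .$$

Suppose first that $\kappa'_j\ne0$ for some $j\notin F'$. The vector $\zeta:=e_j-RGe_j$ vanishes on $F'$ and satisfies $G\zeta=0$ and $\|\zeta\|_\infty\le2mM^2$. Moreover, $\kappa^T\zeta=\kappa_j'$ is a nonzero integer. By (3), $x'$ lies between two points $x'[\lambda\zeta]$, $|\lambda|\le1$, on which $\pi$ is integer. Both points are good.

Suppose instead that $\kappa'$ vanishes outside $F'$. Since $v_j(x')$ is an integer for $j\in F'$, (3) gives
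$$\pi^Tx'[\zeta]\equiv\eta^T\Phi(x'[\zeta])\pmod1 .$$
As $y\in S^{t-k}(K)$, it is a convex combination of points $y'\in S^{t-k-1}(K)$ with $\eta^Ty'\in\mathbb Z$. Then $x'$ is the same convex combination of the points $x'[R(y'-y)]$. Such a point has image $y'$, so $\pi$ is integer on it. It is good because $\|R(y'-y)\|_\infty\le2mM\rho$. $\square$

### 5.3 Proof of Theorem 1

Put $\varepsilon:=(1-\sigma-\tau)/7$. Given an instance of QUAD, construct $(C,\beta)$, $m$ and $T$ by Theorem 2. Form the simplex $K$ of Section 4, and apply the encoding of Section 5.2 with $\rho:=2m$. We may assume that $m$ exceeds a suitable constant depending on $\sigma$ and $\tau$. In particular, $m\le n\le m^{1+2\varepsilon}$.

Write $\Phi(x)=Dx+\varphi$. The system $Ax\le b$ is
$$0\le x\le\mathbf 1,\qquad-\Gamma Dx\le\beta+\Gamma\varphi,\qquad\mathbf 1^T\Gamma Dx\le T-1-\mathbf 1^T(\beta+\Gamma\varphi). \tag{4}$$
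It describes $P=\hat K$, and the slack vector of its middle group is $u(\Phi(x))$. It has at most $3n+1$ rows, and its coefficients are polynomially bounded. Since $\Phi$ maps integer points to integer points and $K$ contains none, $P_I=\emptyset$.

Let $t:=\lceil n^\tau\rceil$. As $\tau+4\varepsilon<1$ and $m$ is large,
$$t\le2m^{\tau+2\varepsilon}\le\frac{m^{1-2\varepsilon}}{16}\le\frac{T^2}{16m}<\frac m8 .$$
Take $\delta$ and $y^*$ from Theorem 3, and let $x^*:=\Psi(y^*)$. Then $x^*\in P$, by Theorem 4 with zero rounds, and $2TWx^*$ is integer. The whole construction takes polynomial time.

If the instance of QUAD has no solution, Theorems 2(iii), 3 and 4 give $x^*\in S^t(P)$. This is case (b).

Suppose that the instance is solvable. For a member $\mu$ of $(C,\beta)$, apply the multipliers $\mu/2$ to the middle group in (4). Since $\mu^T\Gamma$ is even and $\mu^T\beta$ is odd, we obtain a $\{0,\frac12\}$-cut, namely
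$$\tfrac12\,\mu^Tu(\Phi(x))\ge\tfrac12. \tag{5}$$
The cuts (5) for the $T$ disjoint members of Theorem 2(ii), together with $u(\Phi(x))\ge0$, imply $\mathbf 1^Tu(\Phi(x))\ge T$. This contradicts the last inequality of (4), so $P_{1/2}=\emptyset$.

Each of these cuts is violated at $x^*$ by $\frac12(1-\delta|\mu|)$, and
$$\delta|\mu|\le\frac{4t\,m^\varepsilon}T\le8m^{\tau+4\varepsilon-1}=8m^{-\sigma-3\varepsilon}<m^{-\sigma-2\varepsilon}\le n^{-\sigma}.$$
This is case (a). $\square$

## 6 Applications

### 6.1 Intermediate relaxations

**Corollary 1** *Fix a rational $\tau\in[0,1)$. Let $\mathcal R$ assign to each system $Ax\le b$ a set with*
$$S^{\lceil n^\tau\rceil}(P)\subseteq\mathcal R(A,b)\subseteq P_{1/2}.$$
*Then deciding whether $\mathcal R(A,b)=\emptyset$, and deciding whether a given $x^*\in P$ lies outside $\mathcal R(A,b)$, are both strongly NP-hard. This holds even if the system includes $0\le x\le1$ and $P_I=\emptyset$.*

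**Proof.** The set $\mathcal R(A,b)$ is empty in case (a) of Theorem 1, and contains $x^*$ in case (b). $\square$

The corollary applies to $P_{1/2}$, and to the $k$-th Chvátal closure and the $k$-th split closure for every $1\le k\le n^\tau$. It also applies to any scheme that adds all $\{0,\frac12\}$-cuts and then arbitrary further inequalities valid for $S^{\lceil n^\tau\rceil}(P)$. For $k=1$ it turns the emptiness results of Cornuéjols, Lee and Li (2020) and Lee (2019) into strong NP-hardness.

### 6.2 Approximating the rank

A rational polytope in $[0,1]^n$ without integer points has Chvátal rank at most $n$ (Bockmayr, Eisenbrand, Hartmann and Schulz, 1999), and hence split rank at most $n$. For nonempty polytopes of this kind, both ranks are thus trivially approximable within a factor $n$.

**Corollary 2** *For every fixed $\varepsilon>0$, given a nonempty rational polytope in $[0,1]^n$ without integer points, it is strongly NP-hard to distinguish the case in which its Chvátal rank and split rank both equal $1$ from the case in which both exceed $n^{1-\varepsilon}$.*

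**Proof.** Apply Theorem 1 with $\sigma=0$ and $1-\varepsilon\le\tau<1$. In case (a), $S(P)=P_1=\emptyset$. In case (b), $S^t(P)\ne\emptyset=P_I$. $\square$

### 6.3 The range of the exponents

Theorem 1 cannot hold for $\tau=1$, because $S^n(P)=P_I=\emptyset$. Dropping the requirement $P_I=\emptyset$ would not help, unless $\mathsf{NP}=\mathsf{coNP}$. Indeed, case (b) would then say that $x^*\in P_I$, which is certified by at most $n+1$ feasible 0/1 points.

Nor can it hold for $\sigma>1$, unless $\mathsf P=\mathsf{NP}$. To see this, adapt the algorithm of Caprara, Fischetti and Letchford (2000) for maximally violated cuts. Suppose that some $\{0,\frac12\}$-cut is violated by more than $\frac12(1-\frac1{n+1})$. Then all rows used in it have slack less than $\frac1{n+1}$ at $x^*$. Restricted to the rows with such a slack, the $n+1$ congruences $\mu^TA\equiv0$, $\mu^Tb\equiv1\pmod2$ are therefore solvable. Gaussian elimination finds a solution with at most $n+1$ ones. Its total slack is less than $1$, so it gives a violated cut.

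## 7 Conclusions

The NP-hardness of separating $\{0,\frac12\}$-cuts survives a very large relaxation of the problem: for every fixed $\varepsilon>0$, the separated family may be enlarged by any inequalities of split rank at most $n^{1-\varepsilon}$, even for polytopes in the unit cube. The proof rests on two facts that may be useful elsewhere. A lower bound on the size of the members of a binary clutter yields a lower bound on the split rank of a simplex (Theorem 3). Lower bounds of fewer than $m/8$ rounds in dimension $m$ can be transferred to a unit cube of almost the same dimension (Theorem 4).

Three questions remain open. We do not know whether $n^{1-\varepsilon}$ can be replaced by $cn$ for some constant $c>0$. We do not know whether Theorem 1 extends to exponents $\sigma,\tau<1$ with $\sigma+\tau\ge1$. Finally, our constraint matrices are dense and have polynomially large entries, and it would be interesting to obtain the same gap for $\{0,\pm1\}$-matrices.
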